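# How Many Edge Devices Should Share a Contention Mini-Slot?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the channel-aware distributed scheduler of Sarikaya, Inaltekin, Alpcan and Evans, $N$ edge devices compete for the channel by choosing among $M$ mini-slots. We ask how many devices should use the same mini-slot. Shared mini-slots cause collisions, whereas exclusive ones rank the devices coarsely. For iid scheduling weights with known law, we resolve this trade-off asymptotically in the regime where the two losses are comparable. When the law of the largest weight is fixed, this regime is $M\asymp N^2\to\infty$. We obtain the exact leading term of the smallest loss over all mini-slot association policies. Under a non-degeneracy condition, every asymptotically optimal threshold policy divides a typical mini-slot almost equally among $k$ devices, where $k$ is an explicit function rounded up or down. Finally, for independent but otherwise arbitrary channels and $N^2/M\to c\in(0,\infty)$, we show that the best guaranteed fraction of the stability region, before mini-slot overhead, is $1-(\Psi(c)+o(1))/M$. We give a variational formula for $\Psi$ and prove that $2-\Psi(c)\sim\frac{\pi}{2}\sqrt{3/c}$ as $c\to\infty$.

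**Index Terms**—Mobile edge networks, distributed scheduling, contention resolution, stability region, quantization.

## I. Introduction

### A. Background and Motivation

An underlay edge network can be controlled near-optimally by serving, in each time slot, the device with the largest weight. This weight combines backlog, link rate and interference to the core access point. To dispense with a central scheduler, Sarikaya *et al.* [1] proposed the Channel-Aware Distributed Scheduler (CADS). Each device maps its weight to one of $M$ mini-slots. The earliest contender obtains the channel, and the time slot is lost if there are several earliest contenders.

The model in [1] permits a separate mapping for each device. However, for identically distributed weights, all the CADS mappings studied there use common thresholds. This includes the "optimal weight mapping", which is computed numerically. Every mini-slot is therefore open to all $N$ devices, although the performance guarantee in [1] assumes $M\ge N$, so that each device could have a mini-slot of its own.

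Exclusive mini-slots eliminate collisions, but they leave each device only about $M/N$ levels with which to describe its weight. Between these extremes, a mini-slot can be shared by any subset of the devices, in any proportions. This paper asks which arrangement is best.

### B. Contributions

Our first contribution is an asymptotic solution of the optimal weight mapping problem for iid weights, with device-dependent mappings allowed. In the scaling regime of Section III-C, the smallest loss of expected weight is $(J+o(1))/M$. The constant $J$ is given by a one-parameter maximization of an explicit integral (Theorem 1). It is attained by groups of devices with staggered thresholds, and the converse covers every association policy.

Second, we show that equal sharing within groups is necessary. Under a non-degeneracy condition, every asymptotically optimal threshold policy has this structure, with group size determined up to rounding (Theorem 2). The optimum can be strictly better than both extremes. In an explicit example, sharing mini-slots in pairs loses at least 25% less than any policy with common thresholds or exclusive mini-slots.

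Third, we determine the first-order behavior of the best contraction coefficient of the stability region when $N^2/M\to c\in(0,\infty)$ (Theorem 3). This result allows independent, non-identical channels and includes both interference constraints of [1].

Throughout, the relevant distributions are known to the devices. The overhead factor $1-M\tau$, where $\tau$ is the relative length of a mini-slot, is common to all policies and is omitted.

## II. Related Work

The authors of [1] show that, for identically distributed weights and $M\ge N$, their uniform mapping retains a fraction of the maximum weight. Their bound approaches $1/e$ for large $N$ and $M/N$. Tay *et al.* [2] found the common mini-slot distribution that maximizes the success probability. Shah *et al.* [3] found the common metric-to-timer mapping that maximizes the probability of selecting the best node. These papers solve their problems exactly, but all nodes use the same rule. Threshold access with mini-slots is also studied in [4]. Splitting algorithms [5] use feedback between mini-slots and lie outside the CADS model.

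A second line of work considers selection from quantized values without collisions. Blumrosen *et al.* [6] showed that optimal auctions with few messages are asymmetric and have a welfare loss quadratic in the reciprocal of the number of messages. Kos [7] characterized such auctions for many symmetric bidders. Boyle *et al.* [8] showed the advantage of heterogeneous quantizers for selecting the best wireless user. In our setting, these models correspond to exclusive mini-slots. To our knowledge, the optimal degree of sharing between the two extremes has not been determined before.

Several of our tools are borrowed. Staggered thresholds appear in [6]–[8], and the reduction to threshold policies follows [6, Claim 3.2]. Our exponential scale is a version of the Poisson scaling in [3]. Describing a fine quantizer by a point density goes back to Bennett [9], and is applied to function computation in [10]. The two-coordinate perturbation in Lemma 2 is a classical device, used for example by Bollobás [11]. The passage from weights to rate regions is standard [12]. The main new step is a converse that charges collisions and ranking errors together to individual mini-slots.

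## III. System Model, Association Policies and Scaling Regime

### A. System Model

Device $i\in\{1,\dots,N\}$ observes its rate $R_i\ge0$ and its gain $g_i\ge0$ to the core access point. The pairs $(R_i,g_i)$ have finite means, are independent across devices, and are iid over time. The transmit power is $P$. The average and instantaneous interference limits are $\gamma>0$ and $\nu>0$. Given data backlogs $Q_i$ and interference backlog $Z$, the weight of [1], set to zero for ineligible devices, is

$$W_i=[Q_iR_i-PZg_i]^+\,\mathbf 1\{Pg_i\le\nu\}.\tag{1}$$

Until Section VI, we use only that the weights are independent, nonnegative and integrable.

Let $W^*=\max_iW_i$, and let $G^{-1}$ be its quantile function. The *profile* of the weights is the non-increasing function

$$w(s)=G^{-1}(e^{-s}),\qquad s>0.$$

Thus $\mathsf E[W^*]=\int_0^\infty w(s)e^{-s}ds$.

### B. Association Policies

**Definition 1.** An *association policy* $\Theta$ assigns to device $i$ an index $\Theta_i\in\{1,\dots,M+1\}$. This index depends on $W_i$ and on random variables, possibly shared, that are independent of the weights. Device $i$ is scheduled, written $\mathcal I_i=1$, if $\Theta_i\le M$ and $\Theta_i<\Theta_j$ for all $j\ne i$. The loss of the policy and the optimal loss are

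$$\ell(\Theta)=\mathsf E\Big[W^*-\sum_i\mathcal I_iW_i\Big],\qquad L=\inf_\Theta\ell(\Theta).$$

It is convenient to put all weights on one scale, on which smaller is better.

**Lemma 1.** Each device can compute, from its weight and private randomness, a *score* $T_i\in[0,\infty]$ such that $W_i=w(T_i)$ almost surely on $\{T_i<\infty\}$. The scores are independent, and the functions $H_i(t)=-\ln\Pr(T_i>t)$ satisfy $\sum_iH_i(t)=t$. For iid weights, $H_i(t)=t/N$.

*Proof:* See Appendix A.

**Definition 2.** For iid weights, a *threshold policy* is given by numbers $0=t_{i,0}\le\dots\le t_{i,M}<\infty$. Device $i$ uses mini-slot $m$ if $t_{i,m-1}<T_i\le t_{i,m}$, and is silent if $T_i>t_{i,M}$. The *levels* and *shares* of the policy are

$$s_m=\frac1N\sum_it_{i,m},\qquad p_{i,m}=\frac{t_{i,m}-t_{i,m-1}}{N(s_m-s_{m-1})},$$

where unused mini-slots are ignored. The policy is *common* if $t_{i,m}$ does not depend on $i$. It is *exclusive* if every used mini-slot has only one nonzero share.

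The shares of a mini-slot sum to one and describe how its attempt intensity is divided among the devices. We say that mini-slot $m$ is *at level* $s$ if $s_{m-1}<s\le s_m$. The first $m$ mini-slots are silent with probability $e^{-s_m}$. Hence the mini-slot at an exponentially distributed level of mean one has the law of the first busy mini-slot.

### C. Scaling Regime

We consider sequences of systems indexed by $n$, with profiles $w_n$, and suppress the index on $N$ and $M$.

**Definition 3.** The sequence has *scaling limit* $(w,v)$ if $N\to\infty$, $M/N\to\infty$, $\mathsf E[W^*]$ is bounded, and one of the following holds.

- **(a)** The profile $w_n=w$ is fixed, $N^2/M\to c\in(0,\infty)$, and $v=-cw'$ almost everywhere.
- **(b)** On each compact subinterval of $(0,\infty)$, the profile $w_n$ is eventually continuously differentiable, and $w_n\to w$ and $-(N^2/M)w_n'\to v$ uniformly.

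Case (a) requires no smoothness. Case (b) covers Rayleigh fading, as shown in Section VII.

## IV. Optimal Weight Mapping

Our policies are built from *staggered blocks*. A block is specified by a score interval $[q,r)$, a group size $k\le N$ and a spacing $\lambda>0$. Put $K=\lceil N/k\rceil$.

1. Seat the devices uniformly at random in $K$ groups of $k$ seats each.
2. Draw $U$ uniformly from $[0,1]$. The points $q+(U+j)\lambda$, $j=0,1,\dots$, represent successive mini-slots. Point $j$ belongs to group $j \bmod K$.
3. A device with score in $[q,r)$ uses the first point of its group at or after its score.

A block needs at most $(r-q)/\lambda+K+1$ mini-slots. Blocks for consecutive score intervals are placed one after another.

With $\lambda=z/M$, a block incurs a collision cost and a ranking cost, and it consumes mini-slots. Pricing the mini-slots at $\mu$ leads to

$$\phi_\mu(a,b)=\inf_{k\in\{1,2,\dots\},\,z>0}\Big\{\frac{az}{2}\Big(1-\frac1k\Big)+\frac{bz^2}{24k^2}+\frac\mu z\Big\}.\tag{2}$$

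Write $a(s)=w(s)e^{-s}$ and $b(s)=v(s)e^{-s}$, and define

$$J(w,v)=\sup_{\mu\ge0}\Big\{\int_0^\infty\phi_\mu(a(s),b(s))\,ds-\mu\Big\}.\tag{3}$$

The constants corresponding to the two extreme designs are

$$J_{\rm all}=\frac12\Big(\int_0^\infty a^{1/2}ds\Big)^2,\qquad J_{\rm one}=\frac1{24}\Big(\int_0^\infty b^{1/3}ds\Big)^3.$$

**Theorem 1.** Suppose that the systems have scaling limit $(w,v)$.

1. For independent weights, staggered blocks give $\limsup ML\le J(w,v)$.
2. For iid weights, $ML\to J(w,v)$.
3. For iid weights with $w,v>0$ almost everywhere, common threshold policies satisfy $\liminf M\ell\ge J_{\rm all}$, and exclusive threshold policies satisfy $\liminf M\ell\ge J_{\rm one}$.

*Proof:* See Appendix B.

Formula (2) contains only equal shares. The next lemma explains why unequal shares do not help.

**Lemma 2.** Let $a,b,\mu>0$ and $\chi=b\sqrt{\mu/(18a^3)}$. For $z>0$ and nonnegative sequences $p$ with $\sum_ip_i\le1$, put

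$$F(z,p)=\frac{az}2\Big(1-\sum_ip_i^2\Big)+\frac{bz^2}{24}\sum_ip_i^3+\frac\mu z .$$

Then $F$ attains its minimum, which equals $\phi_\mu(a,b)$. Every minimizer has exactly $k$ nonzero entries, all equal to $1/k$, for some positive integer $k\in\{\lfloor\chi\rfloor,\lceil\chi\rceil\}$.

**Lemma 3.** The constant $J=J(w,v)$ has the following properties.

1. For measurable $k(s)\in\{1,2,\dots\}$ and $z(s)>0$ with $\int_0^\infty ds/z\le1$,
$$J\le\int_0^\infty\Big[\frac{az}2\Big(1-\frac1k\Big)+\frac{bz^2}{24k^2}\Big]ds.\tag{4}$$
2. If $w,v>0$ almost everywhere, then $0<J<J_{\rm all}<\infty$, and (3) has a unique maximizer $\mu^*>0$. Moreover, the choice $\mu=J_{\rm all}$ in (3) gives
$$J\ge J_{\rm all}-\frac32\int_0^\infty\frac{a^2}{b}\,ds.\tag{5}$$

*Proof of Lemmas 2 and 3:* See Appendix A.

In particular, when $w,v>0$, common thresholds are suboptimal at leading order even for statistically identical devices.

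## V. Number of Devices Sharing a Mini-Slot

We can now answer the question in the title. Define

$$\chi(s)=v(s)\sqrt{\frac{\mu^*e^s}{18\,w(s)^3}}.\tag{6}$$

For a threshold policy in system $n$, sort the shares of the mini-slot at level $s$ in decreasing order. Let $d_n(s)$ be their $\ell^1$ distance from the nearest vector

$$(\underbrace{1/k,\dots,1/k}_{k},0,0,\dots),\qquad k\ge1,\quad k\in\{\lfloor\chi(s)\rfloor,\lceil\chi(s)\rceil\}.$$

Put $d_n(s)=2$ if $s>s_M$.

**Theorem 2.** Suppose that the weights are iid and have scaling limit $(w,v)$, with $w,v>0$ almost everywhere. Every sequence of threshold policies with $M\ell\to J(w,v)$ satisfies

$$\int_0^\infty d_n(s)e^{-s}ds\to0.$$

*Proof:* See Appendix C.

Such sequences exist, because threshold policies approach the optimal loss (Appendix B-B). With probability tending to one, the mini-slot that decides the contention is therefore shared almost equally by $\lfloor\chi\rfloor$ or $\lceil\chi\rceil$ devices. At a given level, this number stays bounded as the network grows.

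## VI. Stability Region under Distributed Scheduling

As in [1], the stability region $\Lambda$ consists of the vectors $x\ge0$ for which some centralized scheduler satisfies

$$\mathsf E[\mathcal I_iR_i]\ge x_i,\qquad\sum_i\mathsf E[\mathcal I_iPg_i]\le\gamma,\qquad\sum_i\mathcal I_i\le1,$$

with $\mathcal I_i=0$ whenever $Pg_i>\nu$. Let $\Lambda_M$ be the closure of the corresponding set for association policies, where $\Theta_i$ may now depend on $(R_i,g_i)$.

The *contraction coefficient* $\alpha(N,M)$ is the largest $\alpha$ such that $\alpha\Lambda\subseteq\Lambda_M$ for every $N$-device network of Section III-A.

**Theorem 3.** If $N\to\infty$ and $N^2/M\to c\in(0,\infty)$, then

$$M\big(1-\alpha(N,M)\big)\to\Psi(c):=\sup_wJ(w,-cw'),$$

where the supremum is over non-increasing $w\ge0$ with $\int_0^\infty we^{-s}ds\le1$. Moreover, $0<\Psi(c)<2$ for every $c$, and

$$\Psi(c)=2-\frac\pi2\sqrt{\frac3c}+o(c^{-1/2})\qquad(c\to\infty).\tag{7}$$

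*Proof:* See Appendix D.

Common thresholds cannot guarantee a constant below $2$. Indeed, take iid rates with profile $e^{-\epsilon s}$ and inactive interference constraints. By Theorem 1, common thresholds lose at least a fraction $(2/(1+\epsilon)-o(1))/M$ of the maximum sum rate.

## VII. Examples

### A. A Profile with Constant Group Size

Fix an integer $k\ge1$. Take iid weights with profile $w(s)=(2-e^{-s/2})^{-2}$, and let $N^2/M\to c=3k/\ln2$. Then $b=ca^{3/2}$ and $\int a^{1/2}ds=2\ln2$.

The upper bound (4), with constant group size $k$ and $z=(2\ln2)/\sqrt a$, coincides with the lower bound (5). Consequently,

$$J=\Big(1-\frac1{2k}\Big)J_{\rm all},\qquad J_{\rm one}=\frac k2J_{\rm all},\qquad \mu^*=J_{\rm all},\qquad\chi\equiv k.$$

Every positive integer is thus the unique optimal group size for some $c$. For $k=2$, we have $J_{\rm one}=J_{\rm all}$, whereas pairs achieve $\frac34J_{\rm all}$.

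### B. Rayleigh Fading

With equal backlogs and Shannon rates, the weights in the simulations of [1] are proportional to

$$W_i=\Big[\ln\Big(1+\frac{h_i}{1+I_i}\Big)-\zeta g_i\Big]^+ .$$

Here $h_i$ is exponential, $I_i\ge0$ is external interference, and $\zeta\ge0$ is fixed. Assume that the triples $(h_i,I_i,g_i)$ are iid with a fixed law, and that $h_i$ is independent of $(I_i,g_i)$.

**Corollary 1.** If $N\to\infty$ and $N^2/(M\ln N\ln\ln N)\to c\in(0,\infty)$, then $ML/\mathsf E[W^*]\to J(1,c/s)$. The conclusion of Theorem 2 holds with $\chi(s)=c\sqrt{\mu^*/18}\;e^{s/2}/s$.

*Proof:* Let $\bar h=\mathsf E[h_i]$ and $Y=(1+I_i)e^{\zeta g_i}/\bar h$. For $x>0$,

$$\bar F(x):=\Pr(W_i>x)=\mathsf E\big[Ce^{-(e^x-1)Y}\big],$$

where $C=\exp(-(1+I_i)(e^{\zeta g_i}-1)/\bar h)\in(0,1]$. As $y\to\infty$, the tilted mean $\mathsf E[CYe^{-yY}]/\mathsf E[Ce^{-yY}]$ tends to $y_0=\operatorname{ess\,inf}Y>0$. Hence both $-\bar F'(x)/\bar F(x)$ and $-\ln\bar F(x)$ are asymptotic to $y_0e^x$.

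On compact intervals and for large $N$, the profile satisfies $\bar F(w_n(s))=1-e^{-s/N}$. It follows that $w_n(s)=\ln\ln N+O(1)$ and $-w_n'(s)\sim1/(s\ln N)$, locally uniformly. Jensen's inequality gives $\mathsf E[W^*]\le\ln(1+\bar h(1+\ln N))$. Together with Fatou's lemma, this gives $\mathsf E[W^*]\sim\ln\ln N$. After division by $\ln\ln N$, the weights therefore have scaling limit $(1,c/s)$, and Theorems 1 and 2 apply. ∎

The function $\chi$ is U-shaped. Mini-slots at very early and very late levels should be shared widely. Its minimum is at $s=2$, which is the $e^{-2}$ quantile of the largest weight.

## VIII. Conclusion

We determined how mini-slots should be shared among statistically identical devices when collisions and ranking errors cause comparable losses. The optimum uses equal shares within groups whose size is given by (6), up to rounding. The same construction gives the sharp first-order contraction of the stability region for independent heterogeneous channels when $M\asymp N^2$. The results are asymptotic, carry no convergence rates, and assume known distributions. Finite-size bounds and online learning of the thresholds are not addressed here.

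## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

Attach independent uniform variables $U_i$ to the weights, and order the pairs $(W_i,U_i)$ lexicographically. Let $\tilde G$ be the distribution function of the largest pair, and put $T_i=-\ln\tilde G(W_i,U_i)$.

The largest pair has no atoms, so $\min_iT_i$ is exponential with mean one. Independence gives $\sum_iH_i(t)=t$. In particular, each $H_i$ is Lipschitz, and $T_i$ has no finite atom.

Let $G$ be the distribution function of $W^*$. Since $G(W_i-)\le e^{-T_i}\le G(W_i)$, the weight $W_i$ is an $e^{-T_i}$ quantile of $G$. Quantiles are unique at all but countably many levels, so $W_i=w(T_i)$ almost surely on $\{T_i<\infty\}$. The iid statement follows by symmetry. ∎

### B. Proof of Lemma 2

Write $\Sigma_j=\sum_ip_i^j$. Sorted sequences satisfy $p_i\le1/i$. They form a compact set under coordinatewise convergence, on which $\Sigma_2$ and $\Sigma_3$ are continuous. Since $\Sigma_2^2\le\Sigma_3$, either $\Sigma_2\le\frac12$ or $\Sigma_3\ge\frac14$. Hence $F\to\infty$ uniformly in $p$ as $z\to0$ or $z\to\infty$, and a minimizer exists.

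A minimizer has total mass one, since otherwise inserting a small new entry would decrease $F$.

Two minimizers with the same $z$ have the same $\Sigma_2$. Indeed, the value of $F$ and the equation $\partial_zF=0$ determine both

$$\frac a2(1-\Sigma_2)+\frac{bz}{24}\Sigma_3\qquad\text{and}\qquad\frac a2(1-\Sigma_2)+\frac{bz}{12}\Sigma_3 .$$

Suppose that a minimizer has two unequal positive entries, and vary them with their sum fixed. Their product can move in both directions, and $F$ is affine in this product. By minimality $F$ is constant, although $\Sigma_2$ changes. This is a contradiction. Thus $p$ is uniform on some number $k$ of entries, and $\min F=\phi_\mu(a,b)$.

For such $p$, the substitution $z=6ay/b$ gives

$$F=\sqrt{2a\mu}-\frac{3a^2}{2b}+\frac{3a^2}b\Big[\frac{(y-\chi)^2}y+\frac12\Big(\frac yk-1\Big)^2\Big].\tag{8}$$

The minimizing $y$ lies between $\chi$ and $k$. If $k\notin\{\lfloor\chi\rfloor,\lceil\chi\rceil\}$, there is a positive integer $k'\ne k$ in the closed interval between $\chi$ and $k$. If $y$ lies between $\chi$ and $k'$, replacing $k$ by $k'$ strictly decreases the bracket. Otherwise, replacing both $y$ and $k$ by $k'$ does so. Either case contradicts minimality. ∎

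### C. Proof of Lemma 3

For part 1, insert $k(s)$ and $z(s)$ in (2) and integrate.

For part 2, note that $\int\sqrt a\,ds<\infty$, because $w$ is integrable near zero and bounded at infinity. Taking $z=\sqrt{2\mu/a}$ and $k$ large in (2) gives

$$0\le\phi_\mu(a,b)\le\sqrt{2a\mu},\tag{9}$$

with a strict upper inequality if $a\mu>0$. If $a\mu=0$ or $b=0$, then $\phi_\mu=0$. The objective in (3) is therefore concave and continuous, vanishes at zero, and tends to $-\infty$.

When $a,b>0$, the expression in (2) is at least $\min\{az/4,bz^2/24\}+\mu/z$. Thus $\phi_\mu/\mu\to\infty$ as $\mu\downarrow0$. By Fatou's lemma, $J>0$, and every maximizer is positive. Strictness in (9) now gives $J<J_{\rm all}$.

A minimizer $(k,z)$ of (2) determines $\mu$ through its first-order condition in $z$. No minimizer therefore serves two values of $\mu$, so $\phi_\mu$ is strictly concave in $\mu$. This proves uniqueness.

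Finally, (8) gives $\phi_\mu\ge\sqrt{2a\mu}-3a^2/(2b)$, which yields (5). ∎

## Appendix B: Proof of Theorem 1

Both cases of Definition 3 imply the following properties.

**(P1)** We have $w_n\to w$ pointwise and $(N^2/M)(w_n(q)-w_n(r))\to V(r)-V(q)$ for all $0<q<r$. Here $V$ is non-decreasing and $V'=v$ almost everywhere.

**(P2)** For almost every $s$ and every fixed $C$,

$$w_n(t)=w_n(s)-\frac M{N^2}v(s)(t-s)+o(1/N)$$

uniformly for $|t-s|\le CN/M$.

Achievability uses only (P1), together with $N\to\infty$, $M/N\to\infty$ and bounded $\mathsf E[W^*]$.

### A. Achievability

*Step 1: The loss of one block.* Let $T^*=\min_iT_i$. We claim that the loss incurred on $\{T^*\in[q,r)\}$ is at most

$$\frac{Ne^{-q}}{N-1}\Big[w_n(q)(r-q)\Big(1-\frac1k\Big)\frac\lambda2+\big(w_n(q)-w_n(r)\big)\frac{N^2\lambda^2}{24k^2}\Big].\tag{10}$$

Consider two devices with scores $t$ and $t+x$ in the block, where $x>0$. The distance $X$ from $t$ to the point used by the first device is uniform on $[0,K\lambda)$. Let $\Delta\in\{0,\dots,K-1\}$ be the first device's group index minus the second's, modulo $K$. Then $\Delta$ is independent of $X$. It equals zero with probability $(k-1)/(Kk-1)$, and takes each other value with probability $k/(Kk-1)$.

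The devices *tie* if $\Delta=0$ and $x\le X$. They are *inverted*, meaning that the second precedes the first, if $\Delta\ge1$ and $x\le X-\Delta\lambda$. With $\beta=Kk/(Kk-1)\le N/(N-1)$, we obtain

$$\int_0^\infty\Pr(\text{tie})\,dx=\beta\Big(1-\frac1k\Big)\frac\lambda2,$$

$$\int_0^\infty x\Pr(\text{inverted})\,dx=\frac k{Kk-1}\sum_{j=1}^{K-1}\frac{j^3\lambda^2}{6K}=\beta\frac{(K-1)^2\lambda^2}{24}.$$

Condition on $T^*\ge q$, an event of probability $e^{-q}$. The scores remain independent, with densities at most $H_i'$. Since $\sum_iH_i'=1$, the expected number of ordered pairs with scores in $dt\,dt'$ is at most $dt\,dt'$.

A collision requires a tied pair and costs at most $w_n(q)$. If a device other than the best wins, it forms an inverted pair with the best, and the cost is their weight difference. Finally, $K-1\le N/k$, and for $x<r-q$,

$$\int_q^{r-x}\big(w_n(t)-w_n(t+x)\big)dt\le x\big(w_n(q)-w_n(r)\big).$$

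Combining these facts proves (10).

If $k=N$, a loss occurs only when another score lies within $\lambda$ of $T^*$. Given $T^*$, this has probability at most $\lambda$. The loss of such a block is therefore also at most

$$\lambda\int_q^rw_n(s)e^{-s}ds.\tag{11}$$

*Step 2: The two ends.* Fix $\eta\in(0,\frac14)$. On $[0,\epsilon)$, use one block with $k=N$ and $\lambda=\sqrt\epsilon/M$. On $[j,j+1)$, for integers $S\le j\le2\ln M$, use $k=N$ and $\lambda=e^{j/2}/M$. Devices with larger scores remain silent.

These blocks use at most $(\sqrt\epsilon+3e^{-S/2})M+O(\ln M)$ mini-slots. By (11) and $w_n(1)\le2\mathsf E[W^*]$, their loss, including the case where all devices are silent, is at most

$$\big(\sqrt\epsilon+6e^{-S/2}+2/M\big)\mathsf E[W^*]/M .$$

Choose $\epsilon$ and the integer $S\ge1$ so that, eventually, the ends use at most $\eta M$ mini-slots and lose at most $\eta/M$.

*Step 3: The middle.* Partition $[\epsilon,S)$ into intervals $[q_j,r_j)$ of equal length $\delta$. Put

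$$a_j=e^{-q_j}w(q_j),\qquad b_j=e^{-q_j}\frac{V(r_j)-V(q_j)}\delta .$$

A *design* assigns a fixed pair $(k_j,z_j)$ to each interval and uses spacing $z_j/M$ there. By (10), (P1) and $N=o(M)$, its fraction of the mini-slots and $M$ times its loss are asymptotically at most

$$\sum_j\frac\delta{z_j}\qquad\text{and}\qquad\sum_j\delta\Big[\frac{a_jz_j}2\Big(1-\frac1{k_j}\Big)+\frac{b_jz_j^2}{24k_j^2}\Big].\tag{12}$$

The average of the pairs (12) over any finite list of designs is also achievable. To see this, divide each interval into as many equal pieces as there are designs, and assign the designs to the pieces by a uniformly random cyclic shift. Each design receives an equal part of the length and, in expectation, an equal part of the decrease of $w_n$.

We may therefore minimize the second coordinate over the convex hull of the pairs (12), subject to the first being at most $1-2\eta$. This constraint is strictly feasible. Lagrange duality gives $\mu_\delta\ge0$ for which the infimum equals

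$$\sum_j\delta\,\phi_{\mu_\delta}(a_j,b_j)-(1-2\eta)\mu_\delta.\tag{13}$$

Thus $\limsup ML$ is at most $\eta$ plus (13).

Now let $\delta\to0$. The step functions $a_j$ and $b_j$ converge almost everywhere to $a$ and $b$. Since (13) is nonnegative, (9) implies $\limsup\mu_\delta\le16J_{\rm all}$. Pass to a subsequence with $\mu_\delta\to\mu$. As an infimum of linear functions, $\phi$ is jointly upper semicontinuous in $(\mu,a,b)$. The reverse Fatou lemma, justified by (9), yields

$$\limsup ML\le\eta+\int_\epsilon^S\phi_\mu(a,b)\,ds-(1-2\eta)\mu\le J+\eta(1+32J_{\rm all}).$$

Letting $\eta\to0$ proves part 1. ∎

### B. Converse

*Step 1: Reduction to thresholds.* By conditioning on the randomness of the policy, it suffices to consider deterministic functions of the scores. Fix the rules of all devices except $i$. If device $i$ has score $t$ and chooses $m$, the expected scheduled weight has the form $w_n(t)A_m+B_m$. Here $A_m$ is its winning probability, which is non-increasing in $m$. The smallest maximizing $m$ is therefore non-decreasing in $t$.

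Replacing the rules one at a time produces thresholds without increasing the loss. Infinite thresholds can be truncated at arbitrarily small cost. We may thus restrict attention to threshold policies.

*Step 2: Decomposition of the loss.* For $\sigma\in(s_{m-1},s_m]$, put $p_i=p_{i,m}$ and

$$x_i(\sigma)=t_{i,m-1}+Np_i(\sigma-s_{m-1}).$$

Terms with $p_i=0$ are omitted below. The expected weight scheduled in mini-slot $m$ is

$$\sum_i\int_{t_{i,m-1}}^{t_{i,m}}w_n(t)\,e^{-(t+\sum_{j\ne i}t_{j,m})/N}\frac{dt}N=\sum_ip_i\int_{s_{m-1}}^{s_m}w_n(x_i(\sigma))\,e^{-\sigma-(1-p_i)(s_m-\sigma)}d\sigma .$$

Define

$$\Phi(\sigma)=\int_\sigma^\infty w_n(u)e^{-u}du,\qquad A(t)=w_n(t)e^{-t}-\Phi(t),$$

$$D(t,\sigma)=\int_t^\sigma\big(w_n(t)-w_n(u)\big)e^{-u}du .$$

All three functions are nonnegative, and $D(t,\sigma)$ does not decrease as $t$ moves away from $\sigma$. They satisfy

$$w_n(t)e^{-\sigma}=A(t)+\Phi(\sigma)-D(t,\sigma),\qquad\int_0^\infty(A+\Phi)=\mathsf E[W^*].$$

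Since $p_i\,d\sigma=dx_i/N$, we also have $\sum_i\int_0^{s_M}p_iA(x_i(\sigma))d\sigma\le\int_0^\infty A$. Summing over mini-slots therefore gives

$$\ell\ge\int_0^{s_M}\sum_ip_iE_i(\sigma)\,d\sigma+\int_{s_M}^\infty\Phi(\sigma)\,d\sigma,\tag{14}$$

where

$$E_i(\sigma)=D(x_i(\sigma),\sigma)+w_n(x_i(\sigma))e^{-\sigma}\big(1-e^{-(1-p_i)(s_m-\sigma)}\big).$$

The first term of $E_i$ accounts for ranking errors and the second for collisions.

*Step 3: Localization.* Cut the intervals $(s_{m-1},s_m]$ at the positive multiples of $N/M$ not exceeding $\sqrt N$. This produces at most $M(1+N^{-1/2})$ *cells*, each inheriting the shares of its mini-slot.

Fix $\mu>0$. If $s$ lies in a cell of length $z/M$, define $f_n(s)$ as $\mu/z$ plus the average of $M\sum_ip_iE_i$ over that cell. For $s>s_M$, put $f_n(s)=M\Phi(s)$. By (14),

$$\int_0^\infty f_n\,ds\le M\ell+\mu(1+N^{-1/2}).\tag{15}$$

**Lemma 4.** For almost every $s$ with $a(s),b(s)>0$, the following holds along any subsequence on which $f_n(s)$ is bounded. Eventually $s$ lies in a cell, whose parameter $z$ stays in a compact subset of $(0,\infty)$, and

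$$f_n(s)\ge F(z,p)-o(1).$$

Here $p$ is the share vector of the cell, and $F$ is formed with $a=a(s)$ and $b=b(s)$.

*Proof:* Take a continuity point $s$ of $w$ at which (P2) holds. By Fatou's lemma, $\liminf\Phi(s)>0$. Boundedness of $f_n(s)$ thus forces $s\le s_M$ eventually. It also keeps $z$ away from zero. For large $n$, the cell of $s$ has length at most $N/M$. Denote its right endpoint by $r$.

For $\sigma$ in the cell, put $y_i=M(x_i(\sigma)-\sigma)/N$. Fix $C>0$ and let $B=bC^2/2$. If $|y_i|\le C$, then (P2) gives, uniformly,

$$MD(x_i(\sigma),\sigma)=\tfrac12by_i^2+o(1),\qquad w_n(x_i(\sigma))e^{-\sigma}=a+o(1).$$

If $|y_i|>C$, monotonicity of $D$ gives $MD\ge B-o(1)$. Since $s_m\ge r$ and $r-\sigma\to0$, in both cases

$$ME_i(\sigma)\ge\min\big\{B,\ \tfrac12by_i^2+a(1-p_i)M(r-\sigma)\big\}-o(1),\tag{16}$$

uniformly in $i$ and $\sigma$. Across the cell, $M(r-\sigma)$ runs through $[0,z)$, and $y_i$ runs affinely through an interval of length $|p_i-1/N|z$.

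Suppose that $z\to\infty$ along a subsequence. The minimum in (16) then equals $B$ outside a fraction $O(1/z)$ of the cell. For $p_i\le\frac12$ this follows from the collision term, and for $p_i>\frac12$ from the quadratic term. Thus $\liminf f_n(s)\ge B$ for every $B$, a contradiction.

So $z$ is bounded, and we can choose $C$ with $B-az\ge bz^2/8$ throughout. The minimum in (16) is at least

$$\min\{B-az,\tfrac12by_i^2\}+a(1-p_i)M(r-\sigma).$$

Among intervals of a given length, the first term has its smallest average on the interval centered at zero, where the truncation is inactive. The average of the whole expression is therefore at least

$$\frac{bz^2}{24}\Big(p_i-\frac1N\Big)^2+\frac{az}2(1-p_i).$$

Multiply by $p_i$, sum over $i$, and use $\sum_ip_i(p_i-1/N)^2\ge\sum_ip_i^3-2/N$. ∎

*Step 4: Conclusion.* Lemmas 2 and 4 give $\liminf f_n\ge\phi_\mu(a,b)$ almost everywhere. Where $ab=0$, this holds because $\phi_\mu=0$. Fatou's lemma and (15) imply

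$$\liminf M\ell\ge\int_0^\infty\phi_\mu(a,b)\,ds-\mu .$$

Taking the supremum over $\mu$ proves part 2.

For common thresholds, $p_i=1/N$, so Lemma 4 gives $\liminf f_n\ge\min_z(az/2+\mu/z)=\sqrt{2a\mu}$. For exclusive thresholds, it gives

$$\liminf f_n\ge\min_z\Big(\frac{bz^2}{24}+\frac\mu z\Big)=\frac32\mu^{2/3}\Big(\frac b{12}\Big)^{1/3}.$$

Integrating, subtracting $\mu$ and optimizing over $\mu$ yields $J_{\rm all}$ and $J_{\rm one}$, respectively. This proves part 3. ∎

## Appendix C: Proof of Theorem 2

Form $f_n$ with $\mu=\mu^*$, and write $\phi(s)=\phi_{\mu^*}(a(s),b(s))$. By (15), $\limsup\int f_n\le\int\phi$. Also, $f_n\ge0$ and $\liminf f_n\ge\phi$ almost everywhere. Dominated convergence gives $\int(\phi-f_n)^+\to0$, and hence $f_n\to\phi$ in $L^1$.

Every subsequence therefore has a further subsequence on which $f_n\to\phi$ almost everywhere. Fix a point $s$ of convergence at which Lemma 4 applies. The cell parameters $z$ and the sorted shares lie in a compact set, and each of their limit points minimizes $F$. By Lemma 2, each limiting share vector is uniform on $\lfloor\chi(s)\rfloor$ or $\lceil\chi(s)\rceil$ entries. Since it has total mass one, coordinatewise convergence implies convergence in $\ell^1$. Thus $d_n(s)\to0$.

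Dominated convergence gives $\int d_ne^{-s}ds\to0$ along the further subsequence. The first subsequence was arbitrary, so the theorem follows. ∎

## Appendix D: Proof of Theorem 3

### A. Reduction to Weights

Let $\rho=1-\sup L/\mathsf E[W^*]$, where the supremum is over $N$ independent nonnegative weights with $0<\mathsf E[W^*]<\infty$. We show that $\alpha(N,M)=\rho$.

Take $R_i=W_i$ and constant gains with $Pg_i\le\min\{\gamma,\nu\}$. The largest sum rates in $\Lambda$ and $\Lambda_M$ are then $\mathsf E[W^*]$ and $\mathsf E[W^*]-L$. Hence $\alpha\le\rho$.

Conversely, fix a network. Let $\mathcal D$ be the closure of the set of pairs $(x,y)$ satisfying

$$x_i\le\mathsf E[\mathcal I_iR_i],\qquad y\ge\sum_i\mathsf E[\mathcal I_iPg_i]$$

for some association policy obeying the instantaneous constraint. Shared randomness makes $\mathcal D$ convex.

Let $x\in\Lambda$ be achieved with average interference $y\le\gamma$. If $\rho(x,y)\notin\mathcal D$, separation gives $Q_i,Z\ge0$ such that

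$$\rho(Q\cdot x-Zy)>\sup_{(x',y')\in\mathcal D}(Q\cdot x'-Zy').$$

For the weights (1), the left side is at most $\rho\mathsf E[W^*]$. The right side is at least $\mathsf E[W^*]-L\ge\rho\mathsf E[W^*]$, because silencing devices of weight zero never decreases the scheduled weight. This is a contradiction.

Thus $\rho(x,y)\in\mathcal D$. Mixing the approximating policies with a vanishing probability of silence enforces the limit $\gamma$ exactly. Hence $\rho x\in\Lambda_M$, and $\alpha\ge\rho$.

### B. The Limit

Every admissible $w$ is, up to its values at jumps, the profile of iid weights $w(T_i)$, where $T_i$ is exponential with mean $N$. Theorem 1 gives $\liminf M(1-\alpha)\ge\Psi(c)$.

For the reverse inequality, choose independent weights with $\mathsf E[W^*]=1$ and $L\ge1-\alpha-M^{-2}$. Their profiles satisfy $w_n(s)\le1/(1-e^{-s})$. By Helly's selection theorem, every subsequence has a further subsequence converging pointwise to a non-increasing $w$. Fatou's lemma gives $\int we^{-s}ds\le1$.

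Property (P1) holds with $V=-cw$. Appendix B-A therefore gives $\limsup ML\le J(w,-cw')\le\Psi(c)$ along that subsequence. This proves $M(1-\alpha)\to\Psi(c)$.

### C. Bounds on $\Psi$

Positivity follows from Lemma 3. For the upper bound, fix $\eta\in(0,1)$ and use (4) with

$$z(s)=2e^{s/2},\qquad k(s)=\Big\lceil\frac{\sqrt c}{(1-\eta)\omega(s)}\Big\rceil,\qquad\omega(s)=\sqrt{12(e^{-s/2}-e^{-s})}.$$

Let $\xi$ be the measure on $(0,\infty]$ with $w(s)=\xi((s,\infty])$ almost everywhere. Then $-w'(u)du\le d\xi(u)$ and $\int(1-e^{-u})d\xi\le1$. Fubini's theorem gives $J(w,-cw')\le\int\Gamma\,d\xi$, where

$$\Gamma(u)=2(1-e^{-u/2})-\int_0^u\frac{e^{-s/2}}{k(s)}ds+\frac c{6k(u)^2}.$$

The last term is read as zero at infinity. It is at most $2(1-\eta)(e^{-u/2}-e^{-u})$, so

$$\frac{\Gamma(u)}{1-e^{-u}}\le2-\frac{2\eta}{e^{u/2}+1}-\int_0^u\frac{e^{-s/2}}{k(s)}ds.$$

For any $S>0$, treating $u\le S$ and $u>S$ separately gives

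$$2-\Psi(c)\ge\min\Big\{\frac{2\eta}{e^{S/2}+1},\ \int_0^S\frac{e^{-s/2}}{k(s)}ds\Big\}>0.$$

Multiply by $\sqrt c$. Let $c\to\infty$, and then let $S\to\infty$ and $\eta\to0$. We obtain

$$\liminf_{c\to\infty}\sqrt c\,(2-\Psi(c))\ge\int_0^\infty e^{-s/2}\omega\,ds=2\sqrt{12}\int_0^1\sqrt{x(1-x)}\,dx=\frac{\sqrt3\,\pi}2 .$$

For the matching bound, put $\epsilon=c^{-1/2}$ and

$$\psi(s)=\frac{\sqrt3}{2\sqrt{e^{s/2}-1}},\qquad w(s)=1+\epsilon\int_s^\infty\psi(u)\,du .$$

Since $\psi$ is integrable, $w=1+O(\epsilon)$ uniformly. Fubini's theorem gives

$$J_{\rm all}=2+2\epsilon\int_0^\infty\psi\,(1-e^{-s/2})ds+O(\epsilon^2),$$

$$\int_0^\infty we^{-s}ds=1+\epsilon\int_0^\infty\psi\,(1-e^{-s})ds.$$

The functional $J$ is homogeneous of degree one in $(w,v)$. Normalizing $w$ and applying (5) therefore yields

$$\Psi(c)\ge2-2\epsilon\int_0^\infty\psi\,(e^{-s/2}-e^{-s})ds-\frac{3\epsilon}2\int_0^\infty\frac{e^{-s}}\psi ds-O(\epsilon^2).$$

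Each of the two integral terms equals $\epsilon\sqrt3\,\pi/4$. This proves (7). ∎
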